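# Short Proofs for the Budgeted MAX-CUT Problem

Claude

*Autonomous unpublished manuscript*

**Keywords**: approximation algorithms, Max-Cut, knapsack constraint, greedy method.

## 1 Introduction

An instance of Budgeted MAX-CUT (BMAX-CUT) consists of an undirected graph on a set $V$ of $n$ nodes, edge-weights $w_{ij}\ge 0$, node costs $c_i>0$ and a budget $T\ge 0$. A set $S\subseteq V$ is *feasible* if $c(S):=\sum_{i\in S}c_i\le T$. We seek a feasible set maximizing

$$cut(S):=\sum_{i\in S,\ j\notin S}w_{ij},$$

and we write $w^*$ for the maximum.

Zhang and Ye [14] reduced the problem to budgeted maximum coverage. With the algorithm of Ageev and Sviridenko [1], their reduction gives ratio $3/8$ at the price of $O(n^4)$ linear programs. With those of Khuller, Moss and Naor [8], it gives $0.316$ in time $O(n^4\log n)$ and $0.158$ in time $O(n^2)$ [14, Theorem 2]. They also stated the ratio $0.225$ for an $O(n^2)$ greedy method [14, Theorem 3].

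Later work treats submodular objectives, which include cuts. For symmetric ones under a budget, Amanatidis, Birmpas and Markakis [2] obtained $0.316-\epsilon$. Wan, Zhang, Sun and Zhang [13] obtained $0.432$ deterministically with $O(n^4)$ function evaluations, by adapting an algorithm for packing constraints with small items. Without symmetry, Sun et al. [12] obtained $1/4$ with $O(n^4)$ evaluations, and Liu and Zhang [9] obtained $1/4-\epsilon$ with $O_\epsilon(n)$ evaluations.

This note gives a short proof of the following result. It uses no linear programming, no enumeration of starting sets and no outside theorem. Time is counted in arithmetic operations and comparisons.

**Theorem 1** *BMAX-CUT has a deterministic $\frac38$-approximation algorithm with running time $O(n^2)$.*

This one algorithm meets all four pairs of ratio and running time in [14], though its ratio is below that of [13]. Section 2 proves the ratio $3/8$. Section 3 proves, independently and in a few lines, that a small change to the greedy method of [14] has ratio $1/4$. Some change is needed: for the method exactly as written there, the bound $0.225$ is slightly false, as an example at the end shows.

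The ingredients have earlier sources.

- In Section 2, the deletion step and the inequality it yields come from Wan et al. [13], the closest earlier work, who build on Feldman [6].
- Recording all one-node extensions, and reserving room for the costliest optimal node, is the Greedy+Max idea of Avdiukhin, Yaroslavtsev and Zhou [4] for monotone functions.
- Setting a threshold from an estimate of the optimum is standard; see [5].
- Section 3 uses the selection rule of [8] and the placement rule of Sahni and Gonzalez [10]. Growing two disjoint solutions together appears in [3, 7, 12].

Our contribution is the way these are combined and the resulting short analysis.

As an application, consider minimizing total weighted completion time on two identical machines, one of which is available only until time $T$. Following Skutella [11], Zhang and Ye showed that ratio $\rho$ for BMAX-CUT gives ratio $2-\rho$ for this problem [14, Theorem 1]. Their guarantee $13/8$ is therefore attained in time $O(n^2)$.

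## 2 A 3/8-Approximation Algorithm for BMAX-CUT

Write $X+v$ for $X\cup\{v\}$. Let $w(v,X)$ be the weight of the edges from $v$ to $X$, and let $d(v)=w(v,V)$. The *gain* of adding $v\notin X$ to $X$ is

$$g(v\mid X):=cut(X+v)-cut(X)=d(v)-2w(v,X). \tag{1}$$

It can only decrease as $X$ grows.

The algorithm takes a number $K$ with $0<K\le w^*$, used only to control its running time.

**Add-and-Delete Algorithm**

**Step 1.** Set $A=\emptyset$ and $\tau=K/(32n)$.

**Step 2.** While deleting some node of $A$ increases $cut(A)$, delete such a node.

**Step 3.** Let $F=\{v\notin A: c(A+v)\le T\}$. Record $A$ and all the sets $A+v$ with $v\in F$.

**Step 4.** If no $v\in F$ has $g(v\mid A)>\tau$, stop and output the best recorded set. Otherwise add to $A$ a node $u\in F$ maximizing $(g(u\mid A)-\tau)/c_u$, and go to Step 2.

**Lemma 1** *At Step 3, for any $O\subseteq V$ and $o\in O$,*

$$cut(O)\le cut(A)+cut(A+o)+\sum_{v\in O\setminus(A+o)}g(v\mid A).$$

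**Proof.** An edge leaving $O$ ends either in $A\setminus O$ or outside $A\cup O$. Hence

$$cut(O)\le cut(A\setminus O)+cut(A\cup O).$$

Grow $A\setminus O$ to $A$ one node at a time. Each added node $v$ gains at least $g(v\mid A\setminus\{v\})$, which is non-negative by Step 2. So $cut(A\setminus O)\le cut(A)$.

Next grow $A+o$ to $A\cup O$. Each added node $v$ gains at most $g(v\mid A)$. So $cut(A\cup O)$ is at most $cut(A+o)$ plus the displayed sum. ■

**Theorem 2** *If $0<K\le w^*$, the Add-and-Delete Algorithm outputs a feasible set of value at least $\frac38w^*$ in time $O(n^2w^*/K)$.*

**Proof.** The set $A$ and all recorded sets are feasible. Each addition raises $cut(A)$ by more than $\tau$, and no deletion lowers it. So there are at most $32nw^*/K$ additions, and no more deletions than additions. If we maintain the numbers $w(v,A)$ and keep only the best recorded set, each addition or deletion takes time $O(n)$. This gives the running time.

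Scale the edge-weights and $K$ so that $w^*=32$. Then $n\tau\le1$. Suppose that every recorded set has value below $12$, so that at Step 3 we always have

$$r:=19-cut(A)>7.$$

Let $O$ be optimal, let $o$ be its costliest node, and put $B=T-c_o$. The set $\{o\}$ is recorded in the first round, so $O\ne\{o\}$ and $B>0$. We show by induction that every round reaches Step 3 with

$$r\,e^{c(A)/B}\le 19 \tag{2}$$

and does not stop. This contradicts the bound on the running time.

In the first round $A=\emptyset$ and (2) holds. Consider any round in which (2) holds. Since $r>7>19/e$, we have $c(A)<B$. Thus every node of $O\setminus A$ lies in $F$, and $A+o$ is recorded. With $P=O\setminus(A+o)$, Lemma 1 gives

$$\sum_{v\in P}\bigl(g(v\mid A)-\tau\bigr)\ \ge\ 32-cut(A)-12-1\ =\ r.$$

As $c(P)\le B$, some $v\in P\subseteq F$ has $(g(v\mid A)-\tau)/c_v\ge r/B>0$. So the algorithm does not stop, and the node $u$ that it adds gains at least $rc_u/B$.

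Deletions increase neither $r$ nor $c(A)$. By the next visit to Step 3, therefore, $r$ has been multiplied by at most $1-c_u/B\le e^{-c_u/B}$, while $c(A)$ has grown by at most $c_u$. Hence (2) holds again. ■

The choice $K=\max\{d(v):c_v\le T\}$ satisfies $K\le w^*\le nK$, so it already gives ratio $3/8$ in time $O(n^3)$. The next section supplies a better $K$.

## 3 A Simple Greedy Method with Ratio 1/4

The greedy method of [14] fills one set $S$ up to the budget and then splits it in two. We split it as it grows, and give each half the whole budget. Throughout, $S=S^1\cup S^2$, and $w'(v)=d(v)-w(v,S)$ for $v\notin S$.

**Two-Set Greedy Algorithm**

**Step 1.** Set $S^1=S^2=U=\emptyset$.

**Step 2.** If all nodes of cost at most $T$ are in $S$, go to Step 3. Otherwise pick $u\notin S$ with $c_u\le T$ maximizing $w'(u)/c_u$. Choose $X\in\{S^1,S^2\}$ minimizing $w(u,X)$. If $c(X+u)\le T$, add $u$ to $X$ and repeat Step 2. If not, set $U=\{u\}$ and go to Step 3.

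**Step 3.** Output the best of $S^1$, $S^2$ and $U$.

**Theorem 3** *The Two-Set Greedy Algorithm outputs a feasible set of value at least $\frac14w^*$ in time $O(n^2)$.*

**Proof.** All three sets are feasible, and there are $O(n)$ rounds of time $O(n)$ each. Let $M$ be the value of the output and let $O$ be optimal.

For a picked node $u$, let $p(u)$ be the value of $w'(u)$ when it is picked, and extend $p$ additively to sets. The choice of $X$ gives $2w(u,X)\le w(u,S)$, so by (1) adding $u$ raises $cut(X)$ by at least $p(u)$. Also $p(U)\le cut(U)$. Thus $p(S^1)$, $p(S^2)$ and $p(U)$ are each at most $M$.

Consider the final $S$. The edges with an end in $S$ have total weight exactly $p(S^1)+p(S^2)\le2M$. The other edges leaving $O$ have total weight at most $\sum_{v\in O\setminus S}w'(v)$. It suffices to bound this sum by $2M$.

If $U=\emptyset$, then $O\subseteq S$ and the sum is empty. Otherwise let $U=\{u\}$, let $X$ be the set that $u$ did not fit into, and put $\rho=p(u)/c_u$. The choice of $u$ gives $w'(v)\le\rho c_v$ for $v\in O\setminus S$. Each $v\in X$ was preferred to $u$, and $w'(u)$ never increases, so $p(v)\ge\rho c_v$. Therefore

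$$\sum_{v\in O\setminus S}w'(v)\le\rho T\le\rho\,c(X+u)\le p(X)+p(U)\le 2M.\qquad ■$$

**Proof of Theorem 1.** Let $K$ be the value found by the Two-Set Greedy Algorithm, so that $K\le w^*\le4K$. If $K=0$, the empty set is optimal. Otherwise apply Theorem 2. ■

We close with the example promised in the introduction; the proofs above do not depend on it. The method of [14] picks nodes by the same ratio $w'(u)/c_u$, but stops at the first $u$ with $c(S+u)>T$. It then takes any partition $(S^1,S^2)$ of $S$ that cuts at least half of the weight inside $S$, and outputs the best of $S^1$, $S^2$ and $\{u\}$.

Let $T=1$, and take a star whose center has cost $1$ and whose leaves are as follows.

| Leaf | Edge-weight | Cost |
|---|---|---|
| $v_j$ for $1104\le j\le 2001$ | $1$ | $1/j$ |
| $u$ | $449$ | $449/1103$ |
| $z$ | $653$ | $2$ |

The total cost exceeds $2T$, as [14] requires, and the center alone has value $2000$.

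The method picks the $898$ leaves $v_j$ in decreasing order of $j$. Indeed, at its turn $v_j$ has ratio $j$, while the center has ratio $j-1$ and $u$ has ratio $1103$. The total cost of these leaves lies between $\ln(2002/1104)>0.595$ and $\ln(2001/1103)<0.596$. Next comes $u$, which does not fit because $c_u>0.407$.

There are no edges inside $S$, so an even split is allowed. With it the output has value $449<0.225\cdot2000$.

The step that fails in the proof of [14, Theorem 3] is the estimate $1-y\le\frac{1-2\alpha}{1-\alpha}x$, where $x=c(S)/T$, $y=c_u/T$ and $\alpha\approx0.288$. In this example its two sides are about $0.593$ and $0.354$.
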